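# Smooth Parameterization in Graphical Models of Missing Data: Impossibility Results

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard likelihood theory for comparing graphical models assumes that each model is a smooth manifold. Nabi, Bhattacharya and Shpitser (2020) showed that the full law of a missing data graph is identified exactly when there is no colluding path. They left open whether the observed law always has a smooth parameterization that captures its constraints. We show that it does not, even if only equality constraints are required. We work with positive laws on $N$ variables with $q$ states each. If the target law is unrestricted and each missingness indicator has at most $N-2$ parents, a directed acyclic graph admits such a parameterization if and only if it has no colluding path. The bound $N-2$ is sharp. The criterion extends to unmeasured confounding when each district containing an indicator has, together with its parents, at most $N/2$ vertices. We then ask how many parameters smoothness costs. For every $\varepsilon>0$, we give a binary longitudinal model with bounded degree, an identified target law and $O(N)$ parameters, whose observed law lies in no smooth model of dimension below $(3-\varepsilon)^N$.

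## 1 Introduction

Graphical models of missing data describe the variables of interest and the process that censors them in a single graph (Mohan et al., 2013). Choosing among such graphs requires an understanding of the observed data distributions that each one allows. When these form a smooth manifold, likelihood ratio tests and the BIC score have their usual justification (Haughton, 1988). At singular points that justification can fail (Drton, 2009).

The identification theory of the full law is settled. Self-censoring edges and colluders prevent identification (Bhattacharya et al., 2019). Nabi et al. (2020) proved that these structures, and more generally colluding paths, are the only obstacles. Their proof bounds the dimension of the observed law using a smooth supermodel, obtained by treating partially observed variables as hidden. This supermodel loses constraints, and their Appendix A lists a smooth parameterization that keeps all of them as an open problem.

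There is a good precedent for a positive answer. Hidden variable models are singular (Geiger et al., 2001). Yet when the hidden state spaces are unrestricted, each such model lies in a smooth model of the same dimension, the nested Markov model (Evans, 2018; Evans and Richardson, 2019). For missing data, earlier work has found singular information matrices in parametric nonresponse models (Rotnitzky et al., 2000), testable restrictions (Nabi and Bhattacharya, 2023), and rank conditions for identification (Tikka and Karvanen, 2024). Tests that allow for singular points have also been proposed (arXiv:2612.38420). To our knowledge, this work determines neither which graphs have a smooth supermodel of the right dimension nor how large a smooth supermodel must otherwise be.

We show that there is no general analogue of the nested Markov model for missing data. For unrestricted target laws, and under explicit bounds on the size of parent sets or districts, colluding paths are exactly the obstruction (Theorems 1 and 4). We construct a smallest smooth supermodel when the target law is unrestricted, there are no hidden variables or edges between indicators, and each partially observed variable has fewer than $q$ indicator children (Theorem 2). Finally, we show that sparse longitudinal models can require exponentially many smooth parameters (Theorem 3).

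Our lower bounds follow Evans (2018) in studying perturbations of the uniform distribution. We combine perturbations that are individually invisible in the observed data but have a visible product.

## 2 Preliminaries

The model of a directed acyclic graph (DAG) $\mathcal G$ consists of the laws that factorize as $\prod_v p(v\mid \mathrm{pa}(v))$. An acyclic directed mixed graph (ADMG) may also have bidirected edges, which represent hidden common causes. Its model is the nested Markov model (Richardson et al., 2023). In both cases, $\mathcal M(\mathcal G)$ denotes the strictly positive laws in the model.

A *district* is a connected component of the bidirected part of the graph. For a district $D$, we write $\overline D=D\cup\mathrm{pa}(D)$. In a DAG, every district is a single vertex. A *smooth manifold* always means an embedded $C^\infty$ submanifold without boundary. We write $[K]=\{1,\dots,K\}$.

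## 3 Missing Data Models

Let $X=(X_1,\dots,X_N)$ take values in $\mathbb Z_q^N$, where $q\ge2$. The first $K$ variables may be missing and have binary indicators $R_1,\dots,R_K$. The others are always observed. The proxy $X_i^*$ equals "?" if $R_i=0$, and equals $X_i$ otherwise. We call $p(X)$ the *target law*, $p(X,R)$ the *full law*, and $p(X^*,R)$ the *observed law*. We abbreviate
$$\bar R_i=1-R_i,\qquad \sigma_i=2\bar R_i-1 .$$

A missing data graph has vertex set $X\cup R$ and no directed edge from $R$ to $X$. Proxies are omitted. The target law is *unrestricted* if every two variables in $X$ are joined by a directed edge. The assumptions then concern only the missingness mechanism, as in Guo and Nabi (2026).

A *colluding path* is a path between some $X_i$ and its own indicator $R_i$ on which every interior vertex is a collider. In a DAG, it is either a *self-censoring edge* $X_k\to R_k$ or a *colluder* $X_j\to R_k\leftarrow R_j$. In either case we call $R_k$ a *colluding indicator*.

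### 3.1 Smooth Supermodels of the Observed Law

Let $\mathcal O(\mathcal G)$ be the set of observed laws arising from $\mathcal M(\mathcal G)$. It is semialgebraic, and its dimension $d(\mathcal G)$ is at most $\dim\mathcal M(\mathcal G)$.

A *smooth supermodel* is a smooth manifold of positive observed laws that contains $\mathcal O(\mathcal G)$. Let $s(\mathcal G)$ be the least dimension of a smooth supermodel. Then $s(\mathcal G)\ge d(\mathcal G)$.

**Remark 1.** A supermodel that obeys every polynomial equation valid on $\mathcal O(\mathcal G)$ lies in the Zariski closure of $\mathcal O(\mathcal G)$, which has dimension $d(\mathcal G)$. Hence $s(\mathcal G)>d(\mathcal G)$ rules out a smooth parameterization that captures all equality constraints.

We use the odds ratio coordinates of the itemwise conditionally independent nonresponse (ICIN) model (Shpitser, 2016; Sadinle and Reiter, 2017). Let $p^*(x_{-M},M)$ be the probability that exactly the variables in $M\subseteq[K]$ are missing and the others equal $x_{-M}$. Every positive table $p^*$ has a unique representation
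$$p^*(x_{-M},M)=\sum_{x_M}\exp\Big\{\sum_{M'\subseteq M}\lambda_{M'}(x_{-M'})\Big\}.\tag{1}$$
Indeed, $e^{\lambda_M}$ factors out of the sum, so (1) can be solved by induction on $|M|$. The $\lambda_M$ are therefore global smooth coordinates on positive tables. Rescaling a table changes only $\lambda_\emptyset$.

The positive ICIN full laws are exactly the summands in (1). Thus censoring is a diffeomorphism from the ICIN model onto the open simplex of observed laws. A graph without colluding paths defines a submodel of ICIN (Nabi et al., 2020, Lemma 2), and $\mathcal M(\mathcal G)$ is a smooth manifold. These known facts give the positive half of our criterion.

**Lemma 1.** *If a missing data ADMG $\mathcal G$ has no colluding path, then $\mathcal O(\mathcal G)$ is a smooth manifold and $s(\mathcal G)=d(\mathcal G)=\dim\mathcal M(\mathcal G)$.*

Section 4 illustrates what goes wrong in other graphs. Sections 5 and 6 state the main results, which are proved in the Appendix.

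## 4 Failure of Smoothness in Two Examples

**Setup.** A household survey records binary variables with an unrestricted target law. The variable $X_1$ indicates whether a household is in debt.

**Scenario 1.** Employment $X_2$ and home ownership $X_3$ are always recorded, and the only parent of $R_1$ is $X_1$. The observed law is a $3\times4$ table with rows indexed by $X_1^*$. The row for "?" is a positive combination of the other two rows. So the table has rank at most two, and $d(\mathcal G)=9$ in a simplex of dimension $11$. As in latent class models (Geiger et al., 2001), the rank constraint is singular at tables of rank one. Theorem 2 gives $s(\mathcal G)=11$.

**Scenario 2.** Now $X_2$ may also be missing, and the mechanism consists of the colluder $X_1\to R_2\leftarrow R_1$. Let $\xi_1=(-1)^{X_1}$, and let $f$ be any function of the fully observed variables $X_3,\dots,X_N$. For small $c_1,c_2$, the model contains the law with density
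$$(1+c_1\xi_1\bar R_1\sigma_2)(1+c_2\xi_1f)$$
relative to the uniform law. Averaging over the missing values gives the observed density
$$1+c_2\big(R_1\xi_1f+c_1\bar R_1\sigma_2f\big).$$
As $c_2$ varies, this traces a line through a point that does not depend on $c_1$. A manifold containing all these lines has $\bar R_1\sigma_2f$ in its tangent space for every $f$. The single parameter $c_1$ thus produces $2^{N-2}$ tangent directions.

## 5 Smooth Parameterization in DAGs

The obstruction in Scenario 2 cannot be removed by adding edges, unless some indicator acquires at least $N-1$ parents.

**Theorem 1.** *Let $\mathcal G$ be a missing data DAG with an unrestricted target law, in which every indicator has at most $w\le N-2$ parents. If $\mathcal G$ has $\kappa$ colluding indicators, then*
$$s(\mathcal G)-d(\mathcal G)\ \ge\ \kappa\,(q^{N-2}+1-q^{w}).$$
*Consequently, the following are equivalent:*

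1. *$\mathcal G$ has no self-censoring edge and no colluder.*
2. *$\mathcal O(\mathcal G)$ is a smooth manifold.*
3. *$s(\mathcal G)=d(\mathcal G)$.*

*For every $N\ge2$ and $q\ge 2$, the equivalence fails if $N-1$ parents are allowed.*

In this class, the observed law is therefore smooth exactly when the full law is identified.

When smoothness fails, one can still ask for the best smooth supermodel. We find it for mechanisms without edges between indicators. Write $j\rightsquigarrow k$ if $X_j\to R_k$, and call $k$ *self-censored* if $k\rightsquigarrow k$. A set $M\subseteq[K]$ is *rooted* if each of its elements can be reached from a self-censored element of $M$ by zero or more $\rightsquigarrow$ steps within $M$. The empty set is rooted.

**Theorem 2.** *Let $\mathcal G$ be a missing data DAG with an unrestricted target law and no edges between indicators. Suppose that each of $X_1,\dots,X_K$ has fewer than $q$ indicator children. Then*
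$$s(\mathcal G)=\sum_{M\text{ rooted}}q^{N-|M|}+\sum_{k\in[K]\text{ not self-censored}}q^{|\mathrm{pa}(R_k)|}-1 .$$
*The minimum is attained by the following restrictions on (1), together with normalization:*

- *$\lambda_M$ is free if $M$ is rooted;*
- *$\lambda_{\{k\}}$ depends only on $\mathrm{pa}(R_k)$ if $k$ is not self-censored;*
- *every other $\lambda_M$ is zero.*

For example, take $q=2$, $N=K$ and $\mathrm{pa}(R_k)=\{X_k\}$ for all $k$. This is the strict self-censoring model discussed by Li et al. (2023). It has $d(\mathcal G)\le2^K-1+2K$. Every set is rooted, so $s(\mathcal G)=3^K-1$, the dimension of the whole simplex. No smooth supermodel retains a single equality constraint.

An exponential gap also occurs when the entire graph is sparse. Let $\mathcal G_{K,L}$ have $N=K$ binary variables and the edges
$$X_j\to X_k,\qquad X_j\to R_k,\qquad R_j\to R_k\qquad\text{for }1\le k-j\le L .$$
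Attendance at a visit thus depends on the outcomes and attendance at the previous $L$ visits. This is a finite-memory version of the block-conditional model of Zhou et al. (2010). Its target law is identified: once the indicator parents of $R_k$ equal one, all its other parents are observed, so each factor of $p(R=1\mid X)$ is identified.

**Theorem 3.** *Let $2\le L\le K$ and $\eta=(2/3)^L$. Then $d(\mathcal G_{K,L})\le K(2^L+4^L)$, while*
$$3^K(1-2\eta)^K\ \le\ s(\mathcal G_{K,L})\ \le\ 9\cdot3^K e^{-K\eta/6}.$$

For fixed $L\ge3$, the model has $O(K)$ parameters and needs exponentially many smooth ones. The base of the exponential is $3-\Theta((2/3)^L)$.

The two bounds also locate a threshold. The ratio $s(\mathcal G_{K,L})/3^K$ tends to one if $L-\log_{3/2}K\to+\infty$, and to zero if $L-\log_{3/2}K\to-\infty$. In particular, $L=\lceil2.5\ln K\rceil$ gives a model with $O(K^{4.5})$ parameters whose smooth supermodels all have dimension $(1-o(1))3^K$. By contrast, deleting the edges between indicators gives $s\le K2^{L+1}$, by Lemma 1.

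The lower bound also constrains estimators that use no supermodel. Let $u$ be the uniform full law and $u^*$ its observed law. An estimator $\hat p_n$ of the observed law is *regular at $u^*$* if $\sqrt n(\hat p_n-p_{1/\sqrt n})$, under $n$ independent draws from $p_{1/\sqrt n}$, has the same limit law for every smooth curve $p_t$ in $\mathcal O(\mathcal G)$ with $p_0=u^*$.

**Corollary 1.** *In the setting of Theorem 3, every estimator that is regular at $u^*$ satisfies*
$$\liminf_{n\to\infty}\ n\,\mathbb E_{u^*}\sum_y\frac{(\hat p_n(y)-u^*(y))^2}{u^*(y)}\ \ge\ 3^K(1-2\eta)^K ,$$
*where $y$ ranges over the observed cells.*

The empirical distribution, which ignores the graph, attains $3^K-1$. The corollary does not restrict irregular estimators.

## 6 Smooth Parameterization with Unmeasured Confounders

In an ADMG, districts take the place of single indicators. Call a district $D$ *colluding* if $\overline D$ contains both $X_i$ and $R_i$ for some $i$. Such a district exists exactly when there is a colluding path.

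**Theorem 4.** *Let $\mathcal G$ be a missing data ADMG with an unrestricted target law. Suppose that $|\overline D|\le w\le N/2$ for every district $D$ containing an indicator. If $\mathcal G$ has $\kappa$ colluding districts, then*
$$s(\mathcal G)-d(\mathcal G)\ \ge\ \kappa\,(q^{N-w+1}-q^w).$$
*Consequently, the following are equivalent: $\mathcal G$ has no colluding path; $\mathcal O(\mathcal G)$ is a smooth manifold; $s(\mathcal G)=d(\mathcal G)$.*

Every ADMG with an unrestricted target law meets the size condition once enough fully observed variables are appended as children of all earlier variables in $X$. So any mechanism with a colluding path loses smoothness when the study records enough further variables, even though those variables do not affect missingness.

## 7 Conclusion

A smooth parameterization that captures the constraints of the observed law does not exist in general. Under the hypotheses of Theorems 1 and 4, it exists precisely for the graphs whose full law is identified. Identification of the target law is not enough, and the excess dimension can be exponential at bounded degree.

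Our lower bounds use only full laws arbitrarily close to $u$, so they do not come from a failure of positivity. They are compatible with smoothness at generic points. However, $u^*$ belongs to the model of every graph, so a parameterization intended for comparing a graph with its subgraphs must cover it. We have not classified graphs with restricted target laws, or with larger parent sets or districts.

## Appendix A. Background and Tangent Directions

### Nested Markov models

Fix a topological order in which all of $X$ precedes all of $R$. We use two published facts (Evans and Richardson, 2019; Richardson et al., 2023). Both are elementary for DAGs.

- **(F1)** $\mathcal M(\mathcal G)$ is a smooth semialgebraic manifold whose coordinates are partitioned among the districts. The factor $\prod_{v\in D}p(v\mid\text{predecessors of }v)$ depends only on the variables in $\overline D$ and the coordinates of $D$.
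- **(F2)** Replace each bidirected edge by a hidden common parent. Every positive law on $X\cup R$ that is a margin of this DAG model belongs to $\mathcal M(\mathcal G)$.

Function spaces are complex unless stated otherwise, and means are taken under $u$. Let $H_v$ consist of the functions of $v$ and its predecessors that average to zero over $v$. These spaces are orthogonal to each other and to the constants.

Let $S_D$ be spanned by the derivatives of $\log p$ at $u$ in the coordinates of $D$. By (F1), its elements are functions of $\overline D$, and
$$S_D\subseteq\bigoplus_{v\in D}H_v,\qquad \sum_D\dim S_D=\dim\mathcal M(\mathcal G).\tag{2}$$
In a DAG, $S_v$ consists of all functions of $v$ and its parents that average to zero over $v$.

### Visible functions

We represent full and observed laws by their densities relative to $u$ and $u^*$. Censoring then becomes the linear map $\Pi f=\mathbb E_u[f\mid X^*,R]$.

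Let $\zeta$ be a primitive $q$th root of unity. For $a\in\mathbb Z_q^N$ and $B\subseteq[K]$, put $\chi_a=\zeta^{a\cdot X}$ and $\bar R_B=\prod_{i\in B}\bar R_i$. The products $\chi_a\bar R_B$ form a basis of the functions of $(X,R)$, and
$$\Pi(\chi_a\bar R_B)=\chi_a\bar R_B\prod_{i\le K:\ a_i\ne0}R_i .$$

Call a basis function *visible* if $a_i=0$ for all $i\in B$, and let $\mathcal V$ be the span of the visible basis functions. The map $\Pi$ annihilates all other basis functions. It is injective on $\mathcal V$, because in each coordinate $i\le K$ the functions $1$, $\bar R_i$ and $R_i\zeta^{aX_i}$ for $a\neq0$ are linearly independent. Any function of a vertex set containing no pair $\{X_i,R_i\}$ lies in $\mathcal V$.

### A criterion for tangent directions

Fix an arbitrary smooth supermodel $\mathcal N$. Let $T$ be the complex span of the constant $1$ and the tangent space of $\mathcal N$ at $u^*$. Then $\dim T=\dim\mathcal N+1$, and $\Pi S_D\subseteq T$ for every district $D$.

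Call real function spaces $E_1,\dots,E_m$ *admissible* if, for all $h_t\in E_t$ and all sufficiently small real $c_t$, the product $\prod_t(1+c_th_t)$ is a positive multiple of a density in $\mathcal M(\mathcal G)$. For functions $g_1,\dots,g_m$, write $g_I=\prod_{t\in I}g_t$.

**Lemma 2.** *Let $E_1,\dots,E_m$ be admissible, and let $g_t$ lie in the complex span of $E_t$. Suppose that every partition of $[m]$ into at least two blocks has a block $I$ with $\Pi g_I=0$. Then $\Pi g_{[m]}\in T$.*

*Proof.* The positive multiples of elements of $\mathcal N$ form a smooth manifold. Near the constant function $1$, this manifold is the zero set of a smooth submersion $F$. The complexified kernel of $F'(1)$ is $T$.

For real $h_t\in E_t$ and small $c_t$, we have $F(\Pi\prod_t(1+c_th_t))=0$. Differentiating once in each $c_t$ at zero gives
$$\sum_{\pi}F^{(|\pi|)}(1)\big[\Pi h_I: I\in\pi\big]=0,$$
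where $\pi$ ranges over the partitions of $[m]$. This identity is linear in each $h_t$, so it extends to the complex functions $g_t$. By assumption, all terms with at least two blocks then vanish. What remains is $F'(1)[\Pi g_{[m]}]=0$. ∎

## Appendix B. Proofs

Throughout, $\phi$ is a real function on $\mathbb Z_q$ with mean zero and mean square one. If $f$ does not depend on $X_i$, then
$$\Pi\big(\phi(X_i)\bar R_if\big)=0,\qquad \Pi\big(\phi(X_i)^2\bar R_if\big)=\Pi(\bar R_if).\tag{3}$$

### Proof of Theorem 1

For each colluding indicator $R_k$, we find a subspace of $H_{R_k}\cap\mathcal V$ that has dimension at least $q^{N-2}+1$ and is mapped into $T$ by $\Pi$.

Suppose first that $X_j\to R_k\leftarrow R_j$. For a real function $f$ of $X_{-\{j,k\}}$, take
$$g_1=\phi(X_j)\bar R_j\sigma_k,\qquad g_2=\phi(X_j)f .$$
Their real spans are admissible, since $g_1$ perturbs the conditional law of $R_k$ and $g_2$ perturbs the target law. By (3), $\Pi g_1=0$, so Lemma 2 gives $\Pi(\sigma_k\bar R_jf)\in T$. Also $\sigma_k\in S_{R_k}$. The functions $\sigma_k\bar R_jf$, together with $\sigma_k$, span the required subspace.

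Otherwise $X_k\to R_k$. For a real function $f$ of $X_{-k}$, take $g_1=\phi(X_k)\bar R_k$ and $g_2=\phi(X_k)f$. Their real spans are admissible, because normalizing $1+c_1g_1$ over $R_k$ leaves a function of $X_k$ that can be absorbed into the target law. Lemma 2 gives $\Pi(\bar R_kf)\in T$. Since the target law is unrestricted, $\Pi f\in T$ as well. Hence $\Pi(\sigma_kf)\in T$. The functions $\sigma_kf$ span a subspace of dimension $q^{N-1}\ge q^{N-2}+1$.

For every other vertex $v$, use the subspace $S_v\subseteq H_v\cap\mathcal V$. All the chosen subspaces and the constants are mutually orthogonal, and $\Pi$ is injective on their sum. Each of the $\kappa$ spaces $S_{R_k}$ that we replaced has dimension at most $q^w$. By (2),
$$\dim\mathcal N\ge\dim\mathcal M(\mathcal G)+\kappa(q^{N-2}+1-q^w).$$
This proves the inequality, and hence that statement 3 implies statement 1. Lemma 1 shows that 1 implies 2, and 2 implies 3 by definition.

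For sharpness, take $K=1$ and $\mathrm{pa}(R_1)=X\setminus\{X_2\}$, so that there is a self-censoring edge. For each value $y$ of $(X_3,\dots,X_N)$,
$$p(x_2,y,R_1=0)=\sum_{x_1}p(x_1,x_2,y,R_1=1)\,\omega(x_1,y).$$
Here the odds $\omega$ and the complete-case table are arbitrary positive arrays, subject only to overall normalization. Choose a law for which all the $q\times q$ matrices $p(\cdot,\cdot,y,R_1=1)$ are invertible. For every nearby observed law, these equations still have a positive solution $\omega$. Thus $\mathcal O(\mathcal G)$ has nonempty interior in the simplex, and $s(\mathcal G)=d(\mathcal G)$. ∎

### Proof of Theorem 2

**Step 1: the upper bound.** The stated restrictions are linear in the coordinates (1) and leave $\lambda_\emptyset$ free. After normalization, they define a smooth manifold of the stated dimension. We show that it contains $\mathcal O(\mathcal G)$.

Fix a full law in the model, with observed coordinates $\lambda$. Let $\omega_k(x)=p(R_k=0\mid x)/p(R_k=1\mid x)$. Writing $p(x,J)$ for the full law with missing set $J$, we have
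$$p(x,J)=p(x,\emptyset)\prod_{k\in J}\omega_k(x).$$

Let $M$ be a set that is not rooted. Let $M_0\subsetneq M$ consist of the elements reachable within $M$ from its self-censored elements. For $k\in M\setminus M_0$, the function $\omega_k$ depends on neither $x_k$ nor $x_{M_0}$. For $J\subseteq M$, define
$$\tilde p(x,J)=\exp\Big\{\sum_{M'\subseteq J\cap M_0}\lambda_{M'}(x_{-M'})\Big\}\prod_{k\in J\setminus M_0}\omega_k(x).$$
Summing either $\tilde p(x,J)$ or $p(x,J)$ over $x_{J\cap M_0}$ gives
$$p^*(x_{-(J\cap M_0)},J\cap M_0)\prod_{k\in J\setminus M_0}\omega_k(x).$$
Their sums over $x_J$ therefore agree. Thus $\tilde p$ solves (1) for every subset of $M$. By uniqueness, $\lambda_M=\log\omega_k$ if $M=\{k\}$, and $\lambda_M=0$ if $|M|\ge2$.

**Step 2: the lower bound.** Let $E_0$ be the real functions of $X$, and let $E_k$ be the real functions of $R_k$ and its parents. Any subfamily of these spaces is admissible, since normalizing a factor over $R_k$ leaves a function of $X$. In particular, $\Pi(\bar R_kf)\in T$ for every function $f$ of $\mathrm{pa}(R_k)$.

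Let $M$ be rooted. The *depth* of $k\in M$ is its distance within $M$ from the self-censored elements. Set $\rho(k)=k$ at depth zero. Otherwise choose $\rho(k)\in M$ of smaller depth with $\rho(k)\rightsquigarrow k$. By hypothesis, $|\rho^{-1}(j)|<q$ for every $j$. For any $a$ that vanishes on $M$, put
$$g_0=\chi_a\prod_{k\in M}\zeta^{-X_{\rho(k)}},\qquad g_k=\bar R_k\,\zeta^{X_{\rho(k)}}\quad(k\in M).$$
The product of these functions is $\chi_a\bar R_M$.

Consider a partition of $\{0\}\cup M$ into at least two blocks, and let $I_0$ be the block containing $0$. Choose $k\in M\setminus I_0$ of least depth, and let $j=\rho(k)$.

- If $j=k$, let $I$ be the block containing $k$. Then $g_I$ contains $\bar R_k$, and its exponent of $\zeta^{X_k}$ is $|\rho^{-1}(k)\cap I|$.
- If $j\ne k$, then $j\in I_0$ by minimality. Now $g_{I_0}$ contains $\bar R_j$, and its exponent of $\zeta^{X_j}$ is $-|\rho^{-1}(j)\setminus I_0|$.

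In either case the exponent has absolute value between $1$ and $q-1$, so $\Pi$ annihilates that block. Lemma 2 gives $\Pi(\chi_a\bar R_M)\in T$.

We have found $q^{N-|M|}$ visible basis functions for each rooted $M$, and $q^{|\mathrm{pa}(R_k)|}$ for each $k$ that is not self-censored. They are distinct and their images lie in $T$. The bound follows from $\dim\mathcal N=\dim T-1$. ∎

### Proof of Theorem 3

The bound on $d$ is a count of conditional probabilities. Write $\xi_j=(-1)^{X_j}$ and $\xi_A=\prod_{j\in A}\xi_j$. The visible basis functions are the $3^K$ products $\xi_A\bar R_B$ with $A,B\subseteq[K]$ disjoint.

**Step 1: counting pairs.** Call $(A,B)$ *good* if every interval of $L$ consecutive indices in $[K]$ contains an element of $B$ and a larger element of $A\cup B$.

Assign each index independently and uniformly to neither set, to $A$, or to $B$. An interval fails if it misses $B$, or if its first element of $B$ is followed by no element of $A\cup B$. This has probability
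$$3^{-L}\Big(2^L+\sum_{i=1}^L2^{i-1}\Big)<2\eta .$$
Success of an interval is an increasing event in the order "neither" $<A<B$. Increasing events under a product measure are positively correlated (Harris, 1960). Hence there are at least $3^K(1-2\eta)^K$ good pairs.

**Step 2: a chain of vertices for each good pair.** Fix a good pair, and let $z=\max(A\cup B)$. Let $v^*=X_z$ if $z\in A$, and $v^*=R_z$ if $z\in B$. For $b\in B\setminus\{z\}$, let $b^+$ be the next element of $A\cup B$ after $b$.

List as $b_1<\dots<b_{m-1}$ the elements $b\in B\setminus\{z\}$ with $R_{b^+}\ne v^*$. At most one element of $B\setminus\{z\}$ is left out, and this can happen only when $v^*=R_z$. Set
$$k_t=b_t^+,\quad v_t=R_{k_t}\quad(t<m),\qquad k_m=z,\quad v_m=v^*.$$
The vertices $v_t$ are distinct. We claim that
$$k_1\le L,\qquad k_{t+1}-b_t\le L\quad(t<m).\tag{4}$$

Goodness of $[1,L]$ gives $k_1=(\min B)^+\le L$. The second inequality is trivial if $b_t+L\ge K$. Otherwise apply goodness to $[b_t+1,b_t+L]$. It shows that the next element $b$ of $B$ after $b_t$ has a successor $b^+\le b_t+L$. This successor equals $k_{t+1}$, whether $b$ was listed or left out. This proves (4).

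**Step 3: a tangent direction for each good pair.** Consider the factors $\xi_j$ for $j\in A\setminus\{z\}$, and $\bar R_j$ for $j\in B\setminus\{z\}$. Assign each to the first $v_t$ with $k_t>j$. Then $\bar R_{b_t}$ is assigned to $v_t$, and every $\bar R_j$ is assigned to an indicator. Define
$$g_t=\tau_t\,\xi_{b_{t-1}}\xi_{b_t}\prod(\text{factors assigned to }v_t).$$
Here $\tau_t=\sigma_{k_t}$ if $v_t$ is an indicator, and $\tau_t=\xi_z$ otherwise. The factors $\xi_{b_0}$ and $\xi_{b_m}$ are omitted.

By (4), $g_t$ is $\tau_t$ times a function of $\mathrm{pa}(v_t)$. Thus $g_t\in S_{v_t}$, and $\prod_t(1+c_tg_t)$ is a density in the model for small $c_t$.

Let $I\subseteq[m-1]$ be nonempty, and let $t=\max I$. The variable $X_{b_t}$ appears only in $g_t$ and $g_{t+1}$. So $g_I$ is $\xi_{b_t}\bar R_{b_t}$ times a function free of $X_{b_t}$. Therefore
$$\Pi g_I=0\qquad\text{for all nonempty }I\subseteq[m-1].\tag{5}$$
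Every partition with at least two blocks has a block that omits $m$. Lemma 2 gives $\Pi g_{[m]}\in T$.

In $g_{[m]}$ the factors $\xi_{b_t}$ cancel in pairs, leaving
$$g_{[m]}=\xi_A\bar R_{B\setminus\{z\}}\prod_{t:\ v_t\in R}\sigma_{k_t}.$$
Under $\Pi$, a factor $\sigma_k$ acts as $-1$ if $k\in A$, and as $+1$ if $k\in B\setminus\{z\}$. Hence
$$\Pi g_{[m]}=\begin{cases}\pm\Pi(\xi_A\bar R_B),&z\in A,\\ \pm\Pi(2\xi_A\bar R_B-\xi_A\bar R_{B\setminus\{z\}}),&z\in B.\end{cases}$$
When the good pairs are ordered by $|B|$, these vectors are triangular in the visible basis. Since $B\neq\emptyset$, they and the constant $1$ are linearly independent. With Step 1, this proves the lower bound.

**Step 4: the upper bound.** We use a variable length Markov model (Bühlmann and Wyner, 1999). A *run* in a word over $\{0,1,?\}$ is a string of $L$ consecutive observed entries. The *context* of a history $(x_1^*,\dots,x_{k-1}^*)$ is the suffix that begins with its last run, or the whole history if it has no run.

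The process $(X_k,R_k)$ is Markov of order $L$, and a run reveals $L$ consecutive states completely. So the law of $X_k^*$ given the observed history depends only on $k$ and the context. These restrictions are linear in the conditional probabilities, which are global coordinates on the open simplex. They define a smooth supermodel with two parameters for each time and context.

Let $n_\ell$ be the number of words of length $\ell$ without a run. In a uniform word of length $2L$, consider the events that position $i$ is "?" and the next $L$ positions are observed, for $i\in[L]$. They are disjoint, and each has probability $\eta/3$. Since $L\eta<1$,
$$n_\ell\le3^\ell(1-L\eta/3)^{\lfloor\ell/(2L)\rfloor}\le e^{1/3}\beta^\ell,\qquad\text{where }\beta=3e^{-\eta/6}>2 .$$
Histories of length $h$ therefore have at most
$$n_h+2^L\sum_{\ell=0}^{h-L}n_\ell\le3e^{1/3}\beta^h$$
contexts. Summing over $h<K$ and doubling bounds the dimension by $6e^{1/3}\beta^K<9\beta^K$. ∎

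### Proof of Corollary 1

Fix a good pair and small $c_1,\dots,c_{m-1}$. By (5),
$$\Pi\prod_{t\le m}(1+c_tg_t)=1+c_m\,\Pi\Big(g_m\prod_{t<m}(1+c_tg_t)\Big).$$
As $c_m$ varies, this is a line segment in $\mathcal O(\mathcal G_{K,L})$ through $u^*$. Its score is a polynomial in $c_1,\dots,c_{m-1}$ with top coefficient $\Pi g_{[m]}$. So the scores of smooth curves through $u^*$ span a real space of dimension $r\ge3^K(1-2\eta)^K$. Let $f_1,\dots,f_r$ be an orthonormal basis of this space in $L^2(u^*)$.

We apply van der Vaart (1998, Theorem 25.20). When the tangent set is a cone, not necessarily convex, the asymptotic covariance of a regular estimator is at least that of the efficient influence function. The latter is the projection of any influence function onto the linear span of the cone.

For the parameter $(\mathbb E_pf_j)_{j\le r}$, the efficient influence function is $(f_j)_{j\le r}$, whose covariance is the identity. The plug-in estimator based on $\hat p_n$ is regular, so its limit law has second moment at least $r$. By Bessel's inequality, the loss in the corollary is at least $\sum_j(\mathbb E_{\hat p_n}f_j)^2$. Fatou's lemma for weak convergence completes the proof. ∎

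### Proof of Theorem 4

**Step 1: choosing paths.** The vertices that receive an arrowhead on a colluding path lie in one district. The remaining vertices of the path are parents of that district, so the district is colluding.

Conversely, suppose that $X_i,R_i\in\overline D$. Replace each of these two vertices that is outside $D$ by one of its children in $D$. Join the resulting vertices by a bidirected path in $D$, possibly of length zero, and restore the endpoints. This gives a colluding path whose arrowheads all lie in $D$.

For each colluding district $D$, choose a shortest such path over all $i$, and write it as $X_i,v_1,\dots,v_\ell,R_i$. It contains no other pair $\{X_j,R_j\}$, since the subpath between them would be shorter.

The topologically last indicator on the path lies in $D$. Indeed, all interior vertices lie in $D$, and if $R_i\notin D$ then $R_i\to v_\ell$, so $v_\ell$ is a later indicator. In particular $|\overline D|\le w$.

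Let $W$ be the set of $j\in[N]$ for which neither $X_j$ nor its indicator, if it has one, lies in $\overline D$. Since $X_i$ and $R_i$ share an index, $|W|\ge N-w+1$.

**Step 2: constructing full laws.** Let $\tau_t=\sigma_j$ if $v_t=R_j$, and $\tau_t=\phi(X_j)$ if $v_t=X_j$. Put $\psi=\prod_{t\le\ell}\tau_t$. For a real function $f$ of $X_W$ with mean zero, set
$$g_1=\phi(X_i)\bar R_i\psi,\qquad g_2=\phi(X_i)f .$$
We show that their real spans are admissible.

We first realize the density $1+c_1g_1$ using only the edges of the path. If $\ell=0$, the single edge allows any joint law of $(X_i,R_i)$.

If $\ell\ge1$, let the two endpoints be independent and uniform. When an endpoint meets the path in a bidirected edge, make it equal to the hidden variable on that edge. In all cases, $v_1$ may then depend on $X_i$, and $v_\ell$ on $R_i$. Place independent uniform signs $U_1,\dots,U_{\ell-1}$ on the interior bidirected edges, and write $U_0=\phi(X_i)$ and $U_\ell=\bar R_i$. Give $v_t$ the conditional density $1+\alpha_tU_{t-1}\tau_tU_t$, with $\alpha_t$ small. Averaging the product over the signs leaves $1+\alpha_1\cdots\alpha_\ell\,g_1$. This realizes every sufficiently small $c_1$.

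Next, $1+c_2g_2$ is a conditional density of $X_W$ given $X_i$. There are two cases.

- If the path has an arrowhead at $X_i$, then $X_i\in D$. No variable in $X_W$ is then a parent of $X_i$, so all of them are its children. We generate them in order, given $X_i$.
- Otherwise, we first generate $(X_i,X_W)$ along its complete directed subgraph, with the required joint margin. We then generate the rest of the path given $X_i$.

All remaining vertices are independent and uniform. By (F2), the density $(1+c_1g_1)(1+c_2g_2)$ lies in $\mathcal M(\mathcal G)$. Lemma 2 and (3) now give $\Pi(\bar R_i\psi f)\in T$.

**Step 3: counting dimensions.** Let $Q_D$ be the span of the functions $\bar R_i\psi f$. By the choice of the path and of $W$, we have $Q_D\subseteq\mathcal V$ and $\dim Q_D\ge q^{N-w+1}-1$.

Put $H^R_D=\bigoplus_{v\in D\cap R}H_v$, and write
$$\bar R_i\psi f=\tfrac12\sigma_i\psi f+\tfrac12\psi f .$$
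The first term lies in $H_D^R$, by Step 1. The second either lies in $H_D^R$ or is a function of $X$ alone. Hence the orthogonal projection onto $H_D^R$ is injective on $Q_D$. This projection annihilates the constants, and also $Q_{D'}$ and $S_{D'}$ for $D'\ne D$.

It follows that the sum of the constants, the spaces $Q_D$ for colluding districts, and the spaces $S_D$ for all other districts is direct. The sum lies in $\mathcal V$, so $\Pi$ maps it injectively into $T$. Each omitted space $S_D$ has dimension at most $q^w-1$. By (2),
$$\dim\mathcal N\ge\dim\mathcal M(\mathcal G)+\kappa(q^{N-w+1}-q^w).$$
The last term is positive when $\kappa\ge1$, because $w\le N/2$. Together with Lemma 1, this gives the equivalences. ∎
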